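\documentclass[3p,times,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sp}{\mathbb S}
\newcommand{\To}{\mathbb T}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\sA}{\mathsf A}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}

\begin{document}
\begin{frontmatter}

\title{\textbf{How many shapes can genotype fields take?\\
Sharp bounds for Gaussian polygenic traits of bounded interaction order}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Genomic Informational Field Theory (GIFT) attaches to each locus a curve which records how its genotype frequencies vary with phenotype. We determine how many independent shapes these curves can take across a genome. The trait is modelled as a polynomial of degree $d$ in any number of independent Gaussian variables, which is the infinitesimal limit for interactions of order $d$. Let $s_n$ be the $n$th canonical correlation between linear genotype scores and arbitrary functions of the trait. An additive trait has $s_2=0$. We prove that the largest possible $s_n$ is $\exp(-\Theta(n))$ for $d=2$, and $\exp(-\Theta(\log^2 n))$ for every fixed $d\ge3$. The upper bound comes from a dimension-free regularity theorem: the law of a nonconstant Gaussian polynomial of degree $d$ is within $\epsilon$, in total variation, of a piecewise polynomial with $\exp(C_d\sqrt{\log(1/\epsilon)})$ parameters. We deduce a bound for independent discrete loci of small influence, and a nearly parametric rate of estimation when the Gaussian trait is observed on its polynomial scale.
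\\[2ex]
\noindent\textbf{Highlights:}
\begin{itemize}
\item sharp count of field shapes in the Gaussian model, for every order of interaction
\item three regimes: additive, pairwise, and all higher fixed orders
\item upper bounds independent of the number of loci, the phenotype scale and the noise
\item Gaussian polynomial densities estimable at rate $N^{-1/2+o(1)}$ for fixed degree
\end{itemize}
\end{abstract}
\end{frontmatter}

\section{Introduction}

Most association studies describe the effect of a locus by a difference of means. Interacting loci can also alter variances \cite{pare}, and tests across several quantiles look for more general changes \cite{quant}. Wattis, Bray, Kyratzi and Rauch \cite{gift} keep the whole distribution. Their method, GIFT, orders individuals by phenotype and records the cumulative excess of each genotype as a \emph{$\theta$-path}, whose slope determines a \emph{field}. They show that a weak shift of a Gaussian phenotype gives a path proportional to the phenotype density, and that a weak change of variance gives a second shape. They also propose to study when a single field suffices.

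The promise of the method lies in the shapes which come after these two. Since all loci act on the same phenotype, their fields constrain one another, and one may ask how long the list can be. Without an assumption on the trait, every locus can have its own shape.

In this paper we answer the question for traits whose interactions have bounded order, in the Gaussian infinitesimal limit. The greatest possible number of shapes of strength at least $\epsilon$ is
\[
1\quad\text{(additive)},\qquad
\Theta(\log(1/\epsilon))\quad\text{(pairwise)},\qquad
\exp\Theta\big(\sqrt{\log(1/\epsilon)}\big)\quad\text{(any fixed order $\ge3$)},
\]
however many loci there are. Beyond three-way interactions, raising the order changes only the constant in the exponent.

The squared strengths are the eigenvalues of sliced inverse regression \cite{li}, whose decay has been studied for other classes of link functions in \cite{huang}. For Gaussian polynomials, the closest results are the anticoncentration inequality of Carbery and Wright \cite{cw}, the fractional smoothness of order $1/d$ proved by Kosov \cite{kosov}, and Kane's decomposition into well-distributed polynomials \cite{kane}. Fractional smoothness gives a power-law bound on the strengths. The order $1/d$ cannot be raised, because the density does have singularities. We show instead that, at each scale, its appreciable singularities occupy very few intervals. We know of no earlier dimension-free bound of this kind.

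Section \ref{model} states the model and the results. Pairwise interactions are the simpler case, and we treat them first, in Section \ref{inverse}, where the inverse problem is solved explicitly. Section \ref{forward} proves the upper bound for every order, and Section \ref{example} constructs a cubic trait which attains it. Discrete loci and finite samples are considered in Section \ref{data}, and conclusions follow in Section \ref{conc}. The appendices prove three finite-dimensional lemmas.

\section{Mathematical model}\label{model}

\subsection{Setup \& observable data}

Let $X=(X_1,\dots,X_M)$ be a standard Gaussian vector of genotype contrasts, and let the genetic value be $f(X)$, where $f$ is a real polynomial of degree at most $d$. The population $\theta$-path of the $i$th contrast is
\[
\theta_i(y)=\E\big[X_i\,1_{\{f(X)\le y\}}\big].
\]
Its derivative with respect to rank is $\E[X_i\mid f]$. We call this the \emph{field}, since for weak effects it is linearly related to the field of \cite{gift}. For $\beta\in\R^M$ put
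\[
h_\beta=\E[\beta\cdot X\mid f(X)].
\]
Let $s_1(f)\ge s_2(f)\ge\cdots$ be the singular values of the map $\beta\mapsto h_\beta$ from $\R^M$ to $L^2$, extended by zeros. Thus $s_{n+1}$ is the least error with which $n$ shapes describe all the $h_\beta$ with $|\beta|=1$. Define
\[
S_d(n)=\sup\{s_n(f):M\ge1,\ \deg f\le d\}.
\]
The $s_n$ are unchanged by a strictly increasing change of scale. They can only decrease if we condition instead on a phenotype $\Omega$ which is a function of $f(X)$ and independent noise. Our upper bounds on $s_n$ therefore hold for all such phenotypes. Some restriction on $f$ is needed, since an injective Borel function has $s_1=\dots=s_M=1$.

For a polynomial $p$, define the signed measure
\[
\nu_p(J)=\E\big[p(X)\,1_{\{f(X)\in J\}}\big],\qquad J\subset\R .
\]
We write $\|\nu\|$ for the total variation norm, and $\nu_\beta$ when $p=\beta\cdot X$. For $|\beta|=1$, H\"older's inequality gives
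\begin{equation}\label{interp}
\|h_\beta\|_2\le\|h_\beta\|_1^{1/3}\|h_\beta\|_4^{2/3}\le2\|\nu_\beta\|^{1/3}.
\end{equation}

\subsection{Main results}

Positive constants $c,C,C_1,\dots$ depend only on the degrees $d$ and $r$, unless stated otherwise. The values of $c$ and $C$ may change from line to line.

\begin{theorem}\label{main}
We have $S_1(2)=0$ and, for all $n\ge2$,
\begin{align}
e^{-Cn}&\le S_2(n)\le Ce^{-cn},\label{two}\\
e^{-C\log^2n}&\le S_d(n)\le Ce^{-c\log^2n}\qquad(d\ge3).\label{three}
\end{align}
\end{theorem}

The additive case is immediate, because every $h_\beta$ is then a multiple of $f-\E f$. The upper bound in \eqref{three} follows from a stronger statement.

\begin{theorem}\label{pieces}
Let $d,r\ge1$, let $f$ have degree at most $d$ and variance one, and let $0<\epsilon<1/2$. There are an integer
\[
n\le\exp\big(C\sqrt{\log(1/\epsilon)}\big)
\]
and at most $n$ disjoint bounded intervals, of lengths at least $\epsilon^C$, with the following property. For every $p$ of degree at most $r$ with $\|p\|_2\le1$, the density of $\nu_p$ is within $\epsilon$ in $L^1(\R)$ of a function which is a polynomial of degree less than $n$ on each interval, and zero elsewhere.
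\end{theorem}

The choice $p=1$ gives the law of $f(X)$ itself.

\section{The inverse problem: pairwise interactions}\label{inverse}

\subsection{Form of the $\theta$-paths}

Let $f(x)=b\cdot x+x^{\mathsf T}\sA x+\text{const}$, with $\sA$ symmetric. Put $\chi(t)=\E e^{\ii tf}$ and $v(t)=\E[Xe^{\ii tf}]$. Gaussian integration by parts gives
\begin{equation}\label{resolvent}
v(t)=\ii t\,\chi(t)\,(I-2\ii t\sA)^{-1}b .
\end{equation}
The Taylor coefficients of $v/\chi$ at zero are nonzero multiples of $b,\sA b,\sA^2b,\dots$. Hence the vectors $\theta(y)$ span the Krylov space generated by $\sA$ and $b$. Moreover, the laws of the pairs $(X_i,f)$ determine $b$ and the restriction of $\sA$ to that space. For generic $(b,\sA)$ they therefore determine every interaction. We now show that only logarithmically many directions carry an appreciable signal.

\subsection{Upper bound in \eqref{two}}

We may assume that $f$ has mean zero and variance one, that $M>n$, and that $\sA$ is diagonal with $|a_1|\ge|a_2|\ge\cdots$. Let $\beta$ be a unit vector orthogonal to the first $n$ coordinate vectors and to $b,\dots,\sA^{n-1}b$. Bessel's inequality gives $|v(t)|\le1$. If $|ta_{n+1}|\le1/4$, then \eqref{resolvent} yields
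\[
|\beta\cdot v(t)|=|\beta\cdot(2\ii t\sA)^nv(t)|\le2^{-n}.
\]
Otherwise we integrate out the first $n$ coordinates, to obtain
\[
|\beta\cdot v(t)|\le\prod_{i\le n}(1+4t^2a_i^2)^{-1/4}\le(4/5)^{n/4}.
\]
The Fourier transform of $\nu_\beta$ is thus bounded by $\eta=(4/5)^{n/4}$.

Let $\nu^{(h)}$ be the convolution of $\nu_\beta$ with $N(0,h^2)$, where $h\le1$. We use Theorem \ref{pieces}, whose proof is independent of this section. By Markov's inequality for polynomials, its approximant has variation at most $\epsilon^{-C}$. So $\|\nu_\beta-\nu^{(h)}\|\le2\epsilon+h\epsilon^{-C}$, which is at most $Ch^c$ for a suitable $\epsilon$. The density of $\nu^{(h)}$ is bounded by $C\eta/h$, and its mass outside $[-1/h,1/h]$ is at most $Ch$. Therefore $\|\nu_\beta\|\le C(h^c+\eta/h^2)$. Taking $h=\eta^{1/3}$ and using \eqref{interp} gives $s_{2n+1}\le Ce^{-cn}$.

\subsection{Lower bound in \eqref{two}}

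Take $f=\sum_{j\le n}(a_jX_j^2+X_j)$ with $a_j=j/n$. For $1\le t\le2$ we have $|\chi(t)|\ge e^{-Cn}$. With $u=1/(2\ii t)$,
\[
\beta\cdot v(t)=\frac{\chi(t)}2\sum_j\frac{\beta_j}{u-a_j}
=\frac{\chi(t)}2\,\frac{Q(u)}{\prod_j(u-a_j)},\qquad \deg Q<n .
\]
Here $|Q(a_j)|=|\beta_j|(j-1)!\,(n-j)!/n^{n-1}\ge e^{-Cn}|\beta_j|$. Bernstein's growth inequality bounds $|Q|$ on $[0,1]$ by $e^{Cn}$ times its maximum on $[-\ii/2,-\ii/4]$. Hence some $t\in[1,2]$ has $|\beta\cdot v(t)|\ge e^{-Cn}|\beta|$. Since $\|h_\beta\|_2\ge|\beta\cdot v(t)|$, we obtain $s_n\ge e^{-Cn}$.

\section{The forward problem: interactions of any order}\label{forward}

For $d\ge3$ we have no formula like \eqref{resolvent}. We study $f$ through random slices of low dimension, continued to complex values of their parameters.

\subsection{Polynomials on a slice}

Let $\Sp^a=\{\sigma\in\CC^{a+1}:\sigma_0^2+\dots+\sigma_a^2=1\}$ and $\To_j=(\Sp^1)^j$. Points of $\To_j$ are written $\tau=(\tau_i,\tau_i')_{i\le j}=(\cos\alpha_i,\sin\alpha_i)_{i\le j}$, and $\dd\alpha$ denotes the uniform probability on its real points. Norms of complex vectors are Hermitian.

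For a polynomial $G$ on a product of such spheres, let $DG$ be the vector of all derivatives $(\sigma_a\partial_b-\sigma_b\partial_a)G$, $a<b$, in all the factors. Its norm is invariant under real rotations of each factor. For a tangent vector $v$ at $x$,
\begin{equation}\label{tangent}
|\dd G(v)|\le|x|\,|DG|\,|v|.
\end{equation}
We measure how far $x$ is from being a bounded critical point with value $y$ by
\[
F_y(x)=\big(x,\ DG(x),\ G(x)-y\big).
\]

The first lemma says that a slice has a smooth density away from its complex near-critical values.

\begin{lemma}\label{smooth}
Let $j\ge1$ and $T\ge e^j$. Let $g,q$ be real polynomials of degrees at most $d,r$, bounded by $T$ on the real points of $\To_j$. Suppose that no $\tau\in\To_j$ has $|\tau|\le2\sqrt j$, $|g|\le20$ and $|Dg|\le20$. Then the image of $q\,\dd\alpha$ under $g$ has a density on $[-1,1]$ which extends holomorphically to $|\zeta|\le2$, with modulus at most $\exp(C^j)\,T^{Cj}$.
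\end{lemma}

The second says that these values are scarce.

\begin{lemma}\label{scarce}
Let $k\ge2$ and $0\le j\le k$.

(a) Let $G(\tau,\alpha)$ be a polynomial of degree at most $d$ in $\tau\in\To_j$, $\cos\alpha$ and $\sin\alpha$, and let $K>0$. The $\alpha\in[0,2\pi]$ for which some $\tau$ satisfies
\[
|\tau|\le2\sqrt k,\qquad|G|\le20,\qquad|D_\tau G|\le20,\qquad|\partial_\alpha G|\ge K
\]
form a set of length at most $C^k/K$.

(b) Let $G$ have degree at most $2d$ on $\Sp^{k-1}\times\To_j$, and let $R\ge1$. The set $\{y\in\R:\min|F_y|\le R\}$ contains at most $C^kR^3$ points at mutual distances at least one.
\end{lemma}

The third says that near-critical points which lie over a real set of moderate measure extend to distant hyperplanes.

\begin{lemma}\label{hit}
Let $k\ge2$ and $0\le j\le k$, and let $G$ have degree at most $2d$ on $\Sp^k\times\To_j$. Let $K\ge1$ and $\Delta\ge10$. Suppose that the real $\sigma\in\Sp^k$ with $\sigma_0\ge1/2$ and $\min_\tau|F_y(\sigma,\tau)|\le K$ have uniform probability at least $\kappa>0$. Then there is $i\in\{1,\dots,k\}$ such that, for at least half of the $w\in[\Delta,2\Delta]$, some complex point satisfies
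\[
\sigma_i=w\sigma_0,\qquad|F_y(\sigma,\tau)|\le K\big(Ck\Delta\kappa^{-1/k}\big)^C .
\]
\end{lemma}

Lemmas \ref{scarce} and \ref{hit} place no restriction on the coefficients of $G$. The proofs are in \ref{appA}--\ref{appC}.

\subsection{Counting rough intervals}

Let $f$ have mean zero and variance one, and let $L\ge C$. Put $k=\lceil\sqrt L\rceil$ and $m=\lceil C_0^k\rceil$, where $C_0$ is a sufficiently large constant. Call an interval $J$ \emph{rough} if, for some $p$ of degree at most $r$ with $\|p\|_2\le1$, the $L^1(J)$ distance from the density of $\nu_p$ to the polynomials of degree less than $m$ exceeds $e^{-L}$.

\begin{proposition}\label{count}
Among disjoint subintervals of $[-e^L,e^L]$ of a common length $\delta\ge e^{-L}$, at most $\exp(C\sqrt L)$ are rough.
\end{proposition}

\begin{proof}
Replace $f$ by $f/\delta$. The intervals now have unit length, and their centres $y$ satisfy $\|f-y\|_2\le e^{3L}$. Fix a rough interval. By duality, there are a polynomial $p$ as above and a function $\psi$, supported on the interval and orthogonal there to polynomials of degree less than $m$, such that
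\[
|\psi|\le1,\qquad|\E[p\,\psi(f)]|\ge e^{-L}.
\]

\emph{Step 1: the full gradient is small at a complex point.}
A \emph{block} $\bZ=(Z_1,Z_1',\dots,Z_k,Z_k')$ consists of $2k$ independent copies of $X$. For $0\le j\le k$ and $\tau\in\To_j$ define
\[
\xi_j(\bZ,\tau)=\frac1{\sqrt k}\Big(\sum_{i\le j}(\tau_iZ_i+\tau_i'Z_i')+\sum_{i>j}Z_i\Big),
\qquad A_j=\int p(\xi_j)\,\psi(f(\xi_j))\,\dd\alpha .
\]
For real $\tau$ the vector $\xi_j$ is standard Gaussian. So $e^{-L}\le\|A_j\|_2\le1$, and $\|A_j\|_4\le C$ by hypercontractivity. We can therefore fix $j<k$ with
\begin{equation}\label{slow}
\|A_{j+1}\|_2\ge e^{-k}\|A_j\|_2 .
\end{equation}
Note that $A_{j+1}$ is the average of $A_j$ over rotations of the pair $(Z_{j+1},Z_{j+1}')$.

Put $g(\tau)=f(\xi_j)-y$. Call $\tau$ \emph{stationary} if $|\tau|\le2\sqrt k$, $|g|\le20$ and $|Dg|\le20$. With $K_1=C_1^k$ and $K_2=C_2^k$, consider the events
\begin{align*}
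H&=\{\text{some $\tau$ is stationary}\},\\
U&=\{\text{some stationary $\tau$ has }|Z_{j+1}'\cdot\nabla f(\xi_j)|\ge\sqrt k\,K_1\},\\
B&=\{\text{some stationary $\tau$ has }|\nabla f(\xi_j)|\le K_2\}.
\end{align*}
They are semialgebraic, hence measurable. We claim that $\PP(B)\ge e^{-9L}$.

First consider $H^c$. The squared supremum of a trigonometric polynomial of total degree $d$ is at most $(2j+1)^d$ times its mean square. So $g$ and $p(\xi_j)$ are bounded by $T=e^{20L}$ on the real torus, except with probability $e^{-20L}$. When they are so bounded and $H$ fails, Lemma \ref{smooth} and Taylor approximation give
\[
|A_j|\le2^{1-m}\exp(C^k+CkL)\le e^{-5L},
\]
by the choice of $C_0$. For $j=0$ we simply have $A_0=0$ on $H^c$. Thus $\|A_j1_{H^c}\|_2\le Ce^{-5L}$.

Next consider $U$. The derivative of $g$ along the rotation is $k^{-1/2}Z_{j+1}'\cdot\nabla f(\xi_j)$. By Lemma \ref{scarce}(a), $U$ occupies a fraction at most $C^k/K_1$ of every orbit. By Cauchy--Schwarz, the rotation average of $A_j1_U$ has norm at most $(C^k/K_1)^{1/2}\|A_j\|_2$.

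Finally, $A_j$, $H$ and $B$ do not depend on $Z_{j+1}'$. On $H\setminus B$, choose a stationary point without reference to $Z_{j+1}'$. There $|\nabla f|>K_2$, so the conditional probability of $U^c$ is at most $C\sqrt k\,K_1/K_2$.

Combining these estimates with $\|A_j1_B\|_2\le C\,\PP(B)^{1/4}$ gives
\[
\|A_{j+1}\|_2\le\Big[\Big(\frac{C^k}{K_1}\Big)^{1/2}+\Big(\frac{C\sqrt k\,K_1}{K_2}\Big)^{1/2}\Big]\|A_j\|_2+C\,\PP(B)^{1/4}+Ce^{-5L}.
\]
Choose $C_1$, and then $C_2$, so that the bracket is at most $e^{-k}/2$. The claim follows from \eqref{slow}.

\emph{Step 2: an unconditioned slice has a near-critical point with value close to $y$.}
Take independent blocks $\bZ^0,\dots,\bZ^k$, and put
\begin{equation}\label{slice}
G(\sigma,\tau)=f\Big(\xi_j\Big(\sum_a\sigma_a\bZ^a,\tau\Big)\Big),\qquad(\sigma,\tau)\in\Sp^k\times\To_j .
\end{equation}
This has degree at most $2d$. Suppose that $\bZ^0\in B$, and let $\tau$ be a point as in the definition of $B$. At $\sigma=e_0=(1,0,\dots,0)$, the only rotation derivatives in $\sigma$ which can be nonzero are
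\[
\nabla f(\xi_j(\bZ^0,\tau))\cdot\xi_j(\bZ^a,\tau),\qquad1\le a\le k .
\]
Given $\bZ^0$, each has second moment at most $5K_2^2$. Put $K=C\sqrt k\,K_2$, and let $E$ be the set of real $\sigma$ with $\min_\tau|F_y(\sigma,\tau)|\le K$. Markov's inequality gives $\PP(e_0\in E\mid\bZ^0\in B)\ge7/8$.

Divide the real sphere into at most $5^{k+1}$ cells of diameter at most one. The cells in which $E$ has measure less than $\kappa$ contain at most $5^{k+1}\kappa$ of its measure. Since the law of $E$ is invariant under rotations,
\[
\PP\big(e_0\in E,\ |E\cap\{\sigma_0\ge1/2\}|<\kappa\big)\le5^{k+1}\kappa .
\]
Take $\kappa=5^{-k-1}e^{-9L}/8$. Given $\bZ^0\in B$, the hypothesis of Lemma \ref{hit} then holds with probability at least $3/4$. Apply the lemma with $\Delta=20k^2$, so that its bound is at most $R=\exp(C\sqrt L)$. Averaging over $i$ and $w$, we find a fixed pair $(i,w)$ with
\begin{equation}\label{condhit}
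\PP\Big(\min_{\sigma_i=w\sigma_0}|F_y|\le R\ \Big|\ \bZ^0\in B\Big)\ge\frac3{8k}.
\end{equation}

After a real rotation, the restriction of $G$ to $\sigma_i=w\sigma_0$ is the polynomial \eqref{slice} on $\Sp^{k-1}\times\To_j$ built from the $k$ blocks
\[
\mathbf Y=\frac{\bZ^0+w\bZ^i}{\sqrt{1+w^2}},\qquad\bZ^a\quad(a\ne0,i).
\]
Restriction does not increase $|F_y|$. The conditional law of $\bZ^0$ has relative entropy at most $9L$ with respect to the standard Gaussian. By entropy decay for the Ornstein--Uhlenbeck semigroup \cite[Section 5.2]{bgl}, that of $\mathbf Y$ has relative entropy at most $9L/(1+w^2)$. Pinsker's inequality now shows that removing the conditioning changes probabilities for these $k$ blocks by at most $1/(8k)$. By \eqref{condhit}, the slice built from $k$ independent, unconditioned blocks satisfies
\begin{equation}\label{popular}
\PP\big(\min|F_y|\le R\big)\ge\frac1{4k}.
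\end{equation}

\emph{Step 3: counting.}
The law of this last slice depends on $j$ but not on $y$. By Lemma \ref{scarce}(b), each realisation has $\min|F_y|\le R$ for at most $C^kR^3$ of the centres. So at most $4kC^kR^3$ centres satisfy \eqref{popular} for a given $j$. Summing over $j<k$ completes the proof.
\end{proof}

\subsection{From rough intervals to fields}

\begin{proof}[Proof of Theorem \ref{pieces}]
Centre $f$, and start from $[-2^a,2^a)$ with $a=\lfloor L/2\rfloor$. Outside this interval $\nu_p$ has mass at most $2^{-a}$. Repeatedly bisect every rough interval of length at least $2e^{-L}$. There are $O(L)$ generations, so Proposition \ref{count} leaves at most $\exp(C\sqrt L)$ intervals at the end.

On each interval which is not rough, a polynomial of degree less than $m$ approximates $\nu_p$ to within $e^{-L}$. On the others we use the zero polynomial. The Carbery--Wright inequality \cite{cw} states that $\PP(f\in J)\le C|J|^{1/d}$ when $f$ has variance one, so each of these intervals contributes at most $Ce^{-L/(2d)}$. The total error is at most $Ce^{-cL}$. Take $L=C\log(1/\epsilon)$.
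\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{three}]
Apply Theorem \ref{pieces} with $r=1$. Require $\nu_\beta$ to annihilate the polynomials of degree less than $n$ on each interval $J$. This imposes at most $n^2$ linear conditions on the unit vector $\beta$. Let $Q$ be the approximant on $J$, and $\epsilon_J$ its error. Then
\[
\int_JQ^2\le\epsilon_J\sup_J|Q|\le\epsilon_J\,n\,|J|^{-1/2}\Big(\int_JQ^2\Big)^{1/2},
\]
so $\int_J|Q|\le n\epsilon_J$. Hence $\|\nu_\beta\|\le(n+1)\epsilon$, and \eqref{interp} gives $s_{n^2+1}\le C\epsilon^{1/4}$. Since $\log n\le C\sqrt{\log(1/\epsilon)}$, the bound follows.
\end{proof}

\subsection{Summary}

Roughness of size $e^{-L}$ at $y$ forces a rare complex near-critical point. In a slice of dimension $O(\sqrt L)$ this rare event becomes a common one. Such a slice has only $\exp(O(\sqrt L))$ separated near-critical values, which bounds the number of possible $y$.

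\section{Illustration using three-way interactions}\label{example}

We prove the lower bound in \eqref{three} with a cubic. Let $\ell$ be large, and put $\lambda=C_3^{-\ell}$ for a large absolute constant $C_3$. Take independent standard Gaussians $z_1,\dots,z_\ell$, and $Y_S$ for $S\subset\{1,\dots,\ell\}$. Define
\[
f=\sum_{i=1}^\ell2^i(z_i^3-3z_i)+\lambda Q,\qquad
Q=Y_\emptyset+\lambda\sum_{S\ne\emptyset}z_{\max S}\,Y_S\,Y_{S\setminus\{\max S\}} .
\]
The first sum has $2^\ell$ distinct critical values. The second term gives each $Y_S$ a different pattern of signs at these values.

Write $Q=Y_\emptyset+\frac12Y^{\mathsf T}\sA(z)Y$, and let $1/\lambda\le t\le1/\lambda+2\pi$. The graph of $\sA$ is a tree. By Cramer's rule, the $(S,\emptyset)$ entry of $(I-\ii t\lambda\sA)^{-1}$ equals $\prod_{i\in S}(\ii t\lambda^2z_i)$ times a ratio of principal minors. On the complex polydisc $|z_i|\le2^{\ell+1}$, the moduli of the entries of $\sA$ sum to $O(4^\ell\lambda)$. Hence \eqref{resolvent} gives
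\begin{equation}\label{tree}
\E\big[Y_Se^{\ii t\lambda Q}\mid z\big]=\ii e^{-1/2}(\ii\lambda)^{|S|}\,(1+\rho_S(z))\prod_{i\in S}z_i ,
\end{equation}
where $\rho_S$ is holomorphic and $O(4^\ell\lambda)$ on that polydisc.

Let $\gamma$ be the standard Gaussian measure on $\R$, let $u\ge1$ and let $a\in\{0,1\}$. Van der Corput's lemma bounds the integral of $z^ae^{\ii u(z^3-3z)}\dd\gamma$ over any interval by $Cu^{-1/2}$. Stationary phase gives
\begin{equation}\label{phase}
\int z^ae^{\ii u(z^3-3z)}\dd\gamma
=c_0u^{-1/2}\Big(e^{-\ii(2u-\pi/4)}+(-1)^ae^{\ii(2u-\pi/4)}+O(1/u)\Big),
\end{equation}
with $c_0>0$; see \cite[Chapter VIII]{stein} for both facts.

Multiply \eqref{tree} by $\exp(\ii t\sum_i2^i(z_i^3-3z_i))$ and integrate over the cube $|z_i|\le2^\ell$. The main term factorises, and we apply \eqref{phase} with $u=2^it$. In the term containing $\rho_S$ we integrate by parts once in each variable. The interval bound and Cauchy's estimates show that this integral is at most $C^\ell\sup|\rho_S|\prod_i(2^it)^{-1/2}$. Truncation to the cube costs $O(e^{-4^\ell/3})$, which is negligible beside $e^{-C\ell^2}$. Therefore
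\[
\E[Y_Se^{\ii tf}]=a(t)\,(\ii\lambda)^{|S|}\big(e_S(t)+\epsilon_S(t)\big),
\qquad e_S(t)=\prod_{i=1}^\ell\big(e^{-\ii v_i}+(-1)^{1_{\{i\in S\}}}e^{\ii v_i}\big),
\]
where $v_i=2^{i+1}t-\pi/4$ and $|a(t)|\ge e^{-C\ell^2}$. For $C_3$ large enough, $|\epsilon_S|\le1/2$.

The frequencies $\sum_i\pm2^{i+1}$ are distinct integers. So the $e_S$ are orthogonal on our interval of $t$, with mean square $2^\ell$. For any coefficients $b_S$, the root mean square of $\sum b_S(e_S+\epsilon_S)$ is then at least
\[
2^{\ell/2}|b|-\tfrac12\sum_S|b_S|\ge\tfrac12|b| .
\]
Thus, for every $\beta$, some $t$ has $|\E[\beta\cdot Y\,e^{\ii tf}]|\ge e^{-C\ell^2}|\beta|$. It follows that $s_{2^\ell}(f)\ge e^{-C\ell^2}$. Since $S_d(n)$ is monotone in both arguments, the proof of Theorem \ref{main} is complete.

The same example shows that the square root in Theorem \ref{pieces} cannot be improved when $d\ge3$.

\section{Consequences for data}\label{data}

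\subsection{Discrete genotypes}

Let $G_1,G_2,\dots$ be finitely many independent loci, each with two or three genotypes of frequency at least $\pi_0>0$. Let $f$ have variance one and be a sum of functions of at most $d$ loci, so that dominance is allowed. The \emph{influence} of locus $i$ is $\iota_i=\E\operatorname{Var}(f\mid G_l,\ l\ne i)$. Let $\Omega$ be a strictly increasing function of the sum of $f$ and an arbitrary independent noise. The population paths of \cite{gift} are
\[
\theta_{iq}(y)=\PP(G_i=q,\ \Omega\le y)-\PP(G_i=q)\,\PP(\Omega\le y).
\]

\begin{corollary}\label{discrete}
Suppose that every $\iota_i\le\iota$. For each $n\ge2$ there are functions $\phi_1,\dots,\phi_n$ and numbers $v_{iql}$ such that, for all $y$,
\[
\sum_{i,q}\Big|\theta_{iq}(y)-\sum_{l=1}^nv_{iql}\,\phi_l(y)\Big|^2\le Ce^{-c\log^2n}+C\iota^c .
\]
The constants depend only on $d$ and $\pi_0$.
\end{corollary}

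\begin{proof}
We use the replacement argument of Mossel, O'Donnell and Oleszkiewicz \cite{moo}. Expand $f$ in centred orthonormal contrasts at each locus, and let $X$ list these contrasts. It suffices to approximate the vector $\E[X1_{\{f\le y\}}]$ by a fixed $n$-dimensional subspace. Indeed, noise averages these vectors, and the map from contrasts to genotype indicators is a contraction. For Gaussian contrasts, the error is at most $s_{n+1}(f)$.

Fix a unit vector $\beta$, with part $\beta_i$ at locus $i$. Let $\Psi$ smooth the indicator of $(-\infty,y]$ over a width $h\le1$. Replace the contrasts by Gaussians, one locus at a time. The first two moments agree, and $f$ is affine in the contrasts of each locus. By Taylor's theorem and hypercontractivity, $\E[\beta\cdot X\,\Psi(f)]$ changes in total by at most
\[
Ch^{-3}\sum_i\big(|\beta_i|\iota_i+\iota_i^{3/2}\big)\le Ch^{-3}\sqrt\iota ,
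\]
because $\sum\iota_i\le d$. The same argument without the factor $\beta\cdot X$, together with the Carbery--Wright inequality, gives $\PP(|f-y|\le h)\le C(h^{1/d}+h^{-3}\sqrt\iota)$ in both models. The error from smoothing is at most the square root of this probability. Take $h=\min(1,\iota^{1/12})$ and apply Theorem \ref{main}.
\end{proof}

\subsection{Estimation from a sample}

Computing a field from data requires the phenotype density and the derivative of a $\theta$-path, and the noise introduced by differentiation is noted in \cite{gift}. These two functions are the densities of $\nu_1$ and $\nu_{X_i}$. Although they may be unbounded, they can be estimated at nearly the parametric rate.

\begin{corollary}\label{estimate}
Let $X$ be standard Gaussian, let $f$ be nonconstant of degree at most $d$, and let $p$ have degree at most $r$ and $\|p\|_2\le1$. From $N\ge3$ independent copies of $(p(X),f(X))$, the density of $\nu_p$ can be estimated with expected $L^1$ error at most
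\[
N^{-1/2}\exp\big(C\sqrt{\log N}\big).
\]
The estimator depends only on $d$, $r$ and $N$.
\end{corollary}

\begin{proof}
We use the standard minimum-distance method for piecewise polynomials; compare \cite{cdss}. Take $\epsilon=1/N$ in Theorem \ref{pieces}, and let $n$ be the resulting bound. Let $\mathcal G$ consist of all piecewise polynomials with at most $n$ pieces and degree less than $n$. The difference of two members has at most $m=Cn^2$ intervals of constant sign. Its $L^1$ norm is therefore at most twice its norm $\|\mu\|_m=\sup|\mu(J)|$, taken over unions $J$ of $m$ intervals.

Let $\hat\nu$ be the empirical measure of $f(X)$, weighted by $p(X)$. The maximal inequality for Vapnik--Chervonenkis classes \cite[Theorem 2.14.1]{vw} gives $\E\|\hat\nu-\nu_p\|_m\le C\sqrt{m/N}$. Choose a member of $\mathcal G$ which minimises the $\|\cdot\|_m$ distance to $\hat\nu$, to within $1/N$. By the triangle inequality, its expected $L^1$ error is at most $C(\epsilon+\sqrt{m/N})$.
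\end{proof}

\section{Conclusions}\label{conc}

In the Gaussian model, bounded order of interaction forces the fields of all loci to be built from a short common list of shapes. At precision $N^{-1/2}$, the longest possible list has length $\Theta(\log N)$ for pairwise interactions, and $\exp\Theta(\sqrt{\log N})$ for each higher order. So there can be many more shapes than those of a mean and a variance, but their number grows more slowly than any power of $N$. For pairwise traits, exact single-locus distributions generically determine every interaction, although all but logarithmically many directions carry a signal below this precision.

Gaussian environmental noise of a fixed relative size would limit the number of shapes by smoothing alone. The bounds here hold for every noise, including none, and so describe the genetic architecture itself.

The constants have not been optimised, and the lower bounds use specially constructed traits. For discrete loci we have bounded the paths only, assuming independence and small influences. We leave open the treatment of major loci, the best dependence on $d$, and the corresponding count for several phenotypes measured together.

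\appendix

\section{Algebraic selection and the proof of Lemma \ref{scarce}}\label{appA}

The method is that of quantitative Sard theorems \cite{yomdin,dk}. The degree of an algebraic set means the sum of the degrees of its components.

\begin{lemma}\label{select}
Let $W\subset\R^N$ be the zero set of polynomials $w_1,\dots,w_a$ whose gradients are independent on $W$. Let $\pi:\R^N\to\R^b$ and $\varphi:\R^N\to\R$ be polynomial, with $\varphi(x)\ge|x|^2$ on $W$. Suppose that all degrees are at most $D_0\ge2$. There is an algebraic set $\Sigma\subset\CC^N$, of dimension at most $b$ and degree at most $D_0^{2N}$, with the following property. For almost every $v\in\R^b$ and every $R>0$, if $W\cap\pi^{-1}(v)$ contains a point with $\varphi\le R^2$, then it contains a point of $\Sigma$ with $\varphi\le(R+1)^2$.
\end{lemma}

\begin{proof}
Let $W'$ be the set of complex zeros at which the gradients are independent. The map
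\[
(x,\lambda,\mu)\mapsto\sum_i\lambda_i\nabla w_i(x)+\sum_i\mu_i\nabla\pi_i(x)-\nabla\varphi(x)
\]
takes $W'\times\CC^{a+b}$, of dimension $N+b$, to $\CC^N$. Its fibre over a generic real $l$ with $|l|\le1$ has dimension at most $b$. By B\'ezout's inequality, the closure of the fibre has degree at most $D_0^{2N}$. Let $\Sigma$ be the closure of its projection to $x$.

Almost every $v$ is a regular value of $\pi|_W$. For such $v$, a minimiser of $\varphi+l\cdot x$ on $W\cap\pi^{-1}(v)$ satisfies the Lagrange equations, and so lies in $\Sigma$. At the minimiser $\varphi-\sqrt\varphi\le R^2+R$, which gives the bound.
\end{proof}

When $b=1$, the set $\Sigma\cap W\cap\{\varphi\le(R+1)^2\}$ is a finite union of points and smooth arcs. Each coordinate takes almost every value at most $\deg\Sigma$ times on it. The arcs therefore have total length at most
\begin{equation}\label{length}
2N(R+1)D_0^{2N}.
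\end{equation}

\begin{proof}[Proof of Lemma \ref{scarce}]
We treat complex variables as pairs of real ones. In both parts $N\le Ck$ and $D_0\le C$.

(a) By symmetry it suffices to consider $t=\tan(\alpha/2)\in[-1,1]$. Let $x$ consist of $t$, $\cos\alpha$, $\sin\alpha$, $\tau$ and two complex variables $u,v$. Define $W$ by $\tau\in\To_j$ and
\[
(1+t^2)\cos\alpha=1-t^2,\qquad(1+t^2)\sin\alpha=2t,\qquad v=G,\qquad u\,\partial_\alpha G=K .
\]
These equations have independent gradients. Take $\pi=t$ and $\varphi=|x|^2+|D_\tau G|^2$. Each $t$ in question has a preimage with $\varphi\le Ck$. Along the selected arcs, \eqref{tangent} gives
\[
K\,|\dd\alpha|=|u|\,|\dd v-\dd_\tau G|\le Ck^{3/2}|\dd x| .
\]
Now integrate and apply \eqref{length}.

(b) Take $W=\Sp^{k-1}\times\To_j\times\R$, with points $(x,u)$, and put
\[
\pi=\operatorname{Re}G(x)+u,\qquad\varphi=|x|^2+|DG|^2+u^2 .
\]
If $\min|F_y|\le R$, every real number within $1/2$ of $y$ has a preimage with $\varphi\le4R^2$. Along the selected arcs, $|\dd\pi|\le CR^2|\dd(x,u)|$. By \eqref{length}, the union of these unit intervals has length at most $C^kR^3$.
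\end{proof}

\section{Continuation of the density and the proof of Lemma \ref{smooth}}\label{appB}

A gradient flow continues the density holomorphically, but gives no useful bound on it. We obtain the bound from the Schwarz lemma of Griffiths and Schmid \cite{gs}, in the following form. For a polarised variation of Hodge structure of weight $n$ and rank $b$ on a disc of radius $\varrho$, every nonzero flat section $\Gamma$ satisfies
\begin{equation}\label{schwarz}
\big|\nabla\log\|\Gamma\|\big|\le C(n+1)\sqrt b/\varrho
\end{equation}
at the centre. Here $\|\cdot\|$ is the Hodge norm and $C$ is absolute.

We recall the source of the constant. Let $\vartheta$ be the Higgs field, with its Hilbert--Schmidt norm. The left side of \eqref{schwarz} is at most $C\|\vartheta\|$, and the metric $\|\vartheta\|^2|\dd\zeta|^2$ has curvature at most $-c\|[\vartheta,\vartheta^*]\|^2/\|\vartheta\|^4$. If $\mathsf H$ acts as $p$ on $H^{p,n-p}$, then
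\[
\|\vartheta\|^2=|\operatorname{tr}(\mathsf H[\vartheta,\vartheta^*])|\le n\sqrt b\,\|[\vartheta,\vartheta^*]\| .
\]
The Ahlfors--Schwarz lemma now gives \eqref{schwarz}.

\emph{Continuation.}
If $|\operatorname{Im}\alpha|\le1$, then $|\tau|^2=\sum_i\cosh(2\operatorname{Im}\alpha_i)\le4j$. In this region $|g|\le20$ implies $|Dg|>20$. For $|\zeta|\le10$, follow the vector field $\zeta\,\overline{Dg}/|Dg|^2$, in the variables $\alpha$, for unit time. This moves the real level set $\{g=0\}$ by at most $1/2$, to a cycle $\Gamma_\zeta\subset\{g=\zeta\}$. For real $\zeta$, the cycle is the whole real level set.

Let $\Phi=(\tau_1^2+\tau_1'^2-1,\dots,\tau_j^2+\tau_j'^2-1,\ g)$, and let $\dd\tau$ be the holomorphic volume form on $\CC^{2j}$. With a suitable orientation, the density in the lemma is $\pi^{-j}P(\zeta)$, where
\[
P(\zeta)=\int_{\Gamma_\zeta}\omega,\qquad\omega=\frac{q\,\dd\tau}{\dd\Phi_1\wedge\dots\wedge\dd\Phi_{j+1}} .
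\]

\emph{Perturbation.}
By Fourier expansion, we may choose representatives of $g$ and $q$ with coefficients at most $T^C$. On the cycles, $\Phi'$ has a right inverse of norm at most $T^C$, and the derivatives of $\Phi$ nearby are at most $T^C$.

Put $d'=\max(d,r+1)$. Add complex polynomials $u_1,\dots,u_j$ of degree at most two, and $u_{j+1}$ of degree at most $d'$, to the components of $\Phi$. Choose them independently and uniformly from balls of radius $T^{-C}$ in the Bombieri norm. This is the Hermitian norm, on polynomials of degree at most $a$, for which evaluation at $\tau$ has norm $(1+|\tau|^2)^{a/2}$. Write
\[
\mathcal X_{\zeta,u}=\{\Phi+u=(0,\dots,0,\zeta)\}.
\]
By the implicit function theorem, for sufficiently small balls the nearest-point projection onto $\mathcal X_{\zeta,u}$ is smooth and 2-Lipschitz within a distance $T^{-C}$ of $\Gamma_\zeta$. Projecting $\Gamma_\zeta$ gives a continuous family of cycles $\Gamma_{\zeta,u}$ on which $\Phi+u$ is a submersion. The corresponding period $P(\zeta,u)$ is therefore holomorphic in $(\zeta,u)$. In particular,
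\begin{equation}\label{mean}
P(\zeta)=\E_uP(\zeta,u).
\end{equation}

For almost every $u$, the first $j$ equations define a smooth variety, and all $j+1$ equations meet the hyperplane at infinity transversally. The projective closure of $\mathcal X_{\zeta,u}$ is then a smooth complete intersection of dimension $n=j-1$, unless $\zeta$ is a critical value of $g+u_{j+1}$ on that variety. B\'ezout's inequality, applied to the Lagrange equations, bounds the number of critical values by $C^j$. The Betti numbers of the fibres sum to at most $C^j$ \cite{milnor}.

By adjunction, the canonical bundle of a smooth fibre is $\mathcal O(d'-1)$. Since $\deg q\le d'-1$, the form $\omega$ extends holomorphically to the projective fibre, and its class is primitive. Regard $\Gamma_{\zeta,u}$ as a flat section of the dual of the primitive middle cohomology, taking all of $H^0$ when $n=0$. The Hodge norm on this cohomology is the $L^2$ norm of harmonic representatives, and
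\begin{equation}\label{pairing}
|P(\zeta,u)|\le\|\Gamma_{\zeta,u}\|\,\|\omega\|_{L^2(\mathcal X_{\zeta,u})}.
\end{equation}

\emph{The norm of the form.}
At a fixed $\tau$, the vector $u(\tau)\in\CC^{j+1}$ has density at most $T^{Cj}(1+|\tau|^2)^{-2j-d'}$. Integrating over the constant terms of $u$ by the coarea formula, we obtain, for each $\zeta$,
\begin{equation}\label{form}
\E_u\|\omega\|^2\le T^{Cj}\int_{\CC^{2j}}\frac{|q(\tau)|^2}{(1+|\tau|^2)^{2j+d'}}\le T^{Cj}.
\end{equation}

\emph{The norm of the cycle at a real point.}
Let $\zeta\in[4,8]$ be noncritical. The real level set $\Gamma_\zeta$ is covered by $T^{Cj}$ small graphs, so its volume is at most $T^{Cj}$. For $v\in\CC^{2j}$ with $|v|\le T^{-C}$, the projection of $\Gamma_\zeta+v$ onto $\mathcal X_{\zeta,u}$ is homotopic to $\Gamma_{\zeta,u}$. If $v$ is uniform in this ball, the projection of each translated point has density at most $T^{Cj}$ on $\mathcal X_{\zeta,u}$. In this region the Euclidean and Fubini--Study metrics agree to within a factor $T^C$. Averaging over $v$ and using Cauchy--Schwarz, we find that every closed $n$-form $\eta$ satisfies
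\[
\Big|\int_{\Gamma_{\zeta,u}}\eta\Big|\le T^{Cj}\|\eta\|_{L^2}.
\]
Hence $\|\Gamma_{\zeta,u}\|\le T^{Cj}$.

\emph{Conclusion.}
Fix a generic $u$. For at least half of the radii in $[4,8]$, the circle of that radius stays at distance at least $C^{-j}$ from all the critical values. Choose such a circle on which the integral of $\|\omega\|^2$ is at most $C$ times its area integral over $|\zeta|\le8$. Starting from the positive real point, integrate \eqref{schwarz} around the circle. This gives $\|\Gamma_{\zeta,u}\|\le\exp(C^j)T^{Cj}$ there.

The period $P(\cdot,u)$ is holomorphic throughout the disc, including at the critical values. So \eqref{pairing} and Cauchy's formula give
\[
\sup_{|\zeta|\le2}|P(\zeta,u)|^2\le\exp(C^j)\,T^{Cj}\int_{|\zeta|\le8}\|\omega\|^2_{L^2(\mathcal X_{\zeta,u})}.
\]
Average over $u$, and use \eqref{mean} and \eqref{form}. This proves Lemma \ref{smooth}. \qed

\section{Distant hyperplanes and the proof of Lemma \ref{hit}}\label{appC}

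We combine two classical devices: bounded analytic functions on the complement of a real set of positive length \cite{pomm}, and an auxiliary polynomial found by counting dimensions, as in \cite{bp}.

Write $F=F_y$, and suppose that the conclusion fails with a bound $R\ge16K$. For each $i$ there is then a compact set $E_i\subset[\Delta,2\Delta]$, of length at least $\Delta/2$, such that $\sigma_i\ne w\sigma_0$ on $\mathcal U=\{|F|<R\}$ for every $w\in E_i$. We shall deduce that $R\le K(Ck\Delta\kappa^{-1/k})^C$.

\emph{Bounded coordinates.}
The functions
\[
h_i=\exp\Big(\ii\int_{E_i}\frac{\sigma_0\,\dd w}{w\sigma_0-\sigma_i}\Big),\qquad1\le i\le k,
\]
are holomorphic on $\mathcal U$. The imaginary part of each integral has modulus at most $\pi$, so $|h_i|\le e^\pi$.

For real $\sigma$ with $\sigma_0\ge1/2$, put $a_i=\sigma_i/\sigma_0$, so that $|a|\le2$. The $i$th integral is then a function of $a_i$ with values in $[0,2]$ and derivative at least $1/(10\Delta)$. Let $E$ be the set of $a$ arising from the real set in the hypothesis. Its Lebesgue measure is at least $\kappa(c/\sqrt k)^k$. Its image $h(E)$ in the unit torus therefore has uniform probability at least
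\[
\kappa'=\kappa\,\big(c/(k\Delta)\big)^k .
\]

\emph{A lower bound on $h(E)$.}
Let $Q$ have degree at most $n$ in each of $k$ variables, and a coefficient of modulus one. Then
\begin{equation}\label{turan}
\operatorname*{ess\,sup}_{h(E)}|Q|\ge(\kappa'/C^k)^{2n}.
\end{equation}
To see this, first take one variable. The Mahler measure of $Q$ is at least $2^{-n}|b|$ for each coefficient $b$. H\"older's inequality over the linear factors then gives $\int|Q|^{-1/(2n)}\le C|b|^{-1/(2n)}$ on the unit circle. Applying this to each variable in turn gives $\int|Q|^{-1/(2n)}\le C^k$ on the torus, which implies \eqref{turan}.

\emph{Polynomial approximation.}
The map $F$ embeds $\mathcal U$ as a closed complex submanifold of a ball of radius $R$. By Cartan's extension theorem \cite[Section 7.4]{hormander}, every holomorphic function on $\mathcal U$ extends to the ball. By the open mapping theorem, the extension can be chosen with supremum over the ball of radius $R/2$ at most $C_F$ times the supremum over $\mathcal U$. The constant $C_F$ may depend on $F$ and $R$, but not on the function.

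Truncate the Taylor series of these extensions at degree $s$. For each $\mu\in\{0,\dots,n\}^k$ we obtain a polynomial $P_\mu(\sigma,\tau)$, of degree at most $2ds$, with
\begin{equation}\label{approx}
|h^\mu-P_\mu|\le2C_F\,e^{\pi nk}(8K/R)^s\qquad\text{on }\{|F|\le4K\}.
\end{equation}

\emph{Counting dimensions.}
Apply Lemma \ref{select} to
\[
W=\{(\sigma,a,\tau):\ \sigma\in\Sp^k\text{ real},\ a\in\R^k,\ a_i\sigma_0=\sigma_i,\ \tau\in\To_j\},
\]
with $\pi=a$ and $\varphi=|F|^2+|a|^2$. We obtain an algebraic set $\Sigma$ of dimension at most $k$ and degree at most $C^k$. Over almost every $a\in E$, it has a point of $W$ with $|F|\le4K$.

As $s\to\infty$, the restrictions to $\Sigma$ of polynomials of degree at most $2ds$ form a space of dimension at most $(C^k+o(1))(2ds)^k/k!$. Take $s=\lfloor c_1nk\rfloor$, with $c_1>0$ small in terms of $d$. For large $n$, this dimension is less than $(n+1)^k$. Some combination $\sum b_\mu P_\mu$ with $\max|b_\mu|=1$ therefore vanishes on $\Sigma$.

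Apply \eqref{turan} and \eqref{approx} to $Q(h)=\sum b_\mu h^\mu$. This gives
\[
(\kappa'/C^k)^{2n}\le2C_F\,(n+1)^k\,e^{\pi nk}\,(8K/R)^s .
\]
Take $n$th roots and let $n\to\infty$, which removes $C_F$. We obtain
\[
(R/8K)^{c_1k}\le e^{\pi k}(C^k/\kappa')^2,
\]
and hence $R\le K(Ck\Delta\kappa^{-1/k})^C$. This proves Lemma \ref{hit}. \qed

\end{document}
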